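# The Worst-Case Rate-Distortion Function of Nonnegative Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract:** The general upper bound on the rate-distortion function of feature space reconstruction treats the feature vector as Gaussian, and therefore charges a constant rate for every significant kernel principal component. However, common kernels such as the Gaussian and Laplacian kernels take only nonnegative values. We ask how hard a source can be to compress under such a kernel. We prove that if $n$ features approximate the feature vector with mean squared error $D/2$, then distortion $D$ is achievable at rate $O(n\,g(\bar K/D))$. Here $\bar K$ is the mean kernel value and $g(x)$ is the entropy of the geometric distribution with mean $x$. For small $\bar K/D$, the rate per component thus falls to order $(\bar K/D)\log(D/\bar K)$. The bound involves neither the input dimension nor any smoothness, and it is optimal up to an absolute constant. More generally, we determine the worst-case rate-distortion function for every covariance spectrum and every bound on $\bar K$, up to absolute constants in rate and distortion.

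**Keywords:** kernel methods; rate-distortion function; nonnegative kernels; reverse water-filling; correlation inequality

## 1. Introduction

A positive definite kernel $K$ represents an input $x$ by a feature vector $\phi(x)$ in a Hilbert space [1]. Watanabe [2] studied the rate-distortion function $R_{\rm fea}(D)$ of the squared error in this space, which limits the performance of quantizers such as kernel K-means. His bounds for radial kernels depend on the dimension of the input space. His bound for general kernels [2] (Theorem 5) comes from replacing a differential entropy by a Gaussian entropy.

The best upper bound that uses only the covariance of the features is the reverse water-filling formula [3,4]. The same formula appears in spectral bounds on the metric entropy of kernel classes [5]. It grows at least linearly with the number of significant principal components. Particular sources, such as the sawbridge process [6], are known to be far more compressible than their spectra suggest.

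Both kernels used in the experiments of [2] satisfy $K(x,y)\ge0$. To our knowledge, no general rate-distortion bound has used this property. In this paper, we ask: *given the covariance spectrum and the mean kernel value $\bar K$, how large can the rate-distortion function of a nonnegative kernel be?* The quantity $\bar K$ is already part of the problem, since for a normalized kernel the distortion at rate zero is $1-\bar K$.

We show that each component costs at most a constant times $g(\bar K/D)$, where $g$ is the entropy of the geometric distribution (Section 4.1). We then answer the question for every spectrum, up to absolute constants (Section 4.2), and show that the first bound remains optimal among normalized kernels (Section 4.3). For narrow radial kernels, the new bound has the correct logarithmic order in the bandwidth, whereas the Gaussian bound is polynomial (Section 5).

The main tool is a correlation inequality for gradients of convex functions, similar in form to Talagrand's inequality for increasing sets [7]. Its starting point is that two positive semidefinite Hessians have a nonnegative inner product, as in Hu's inequality [8]. De, Nadimpalli and Servedio [9] turn monotonicity of this kind into quantitative inequalities at the cost of a squared logarithm. We obtain the single logarithm needed for a sharp result from the matrix-valued entropy decay of Li, Junge and LaRacuente [10].

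The nearest geometric results are the estimates of Bizeul and Klartag [11] and Bizeul [12] on the mean widths of a nonsymmetric convex body and its polar. They are related because a lower bound on inner products places a set inside a multiple of its own polar. These estimates depend on the ambient dimension, which is infinite for the usual kernels, and projection onto principal components does not preserve nonnegativity. Our proofs do not use them.

## 2. Rate-Distortion Function

Logarithms are natural. For a square-integrable random vector $V$ in a separable Hilbert space, let

$$R_V(D)=\inf\{I(V;\hat V):E\|V-\hat V\|^2\le D\}.$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $V$, and put

$$\varepsilon_i=\sum_{j\ge i}\lambda_j,\qquad N(y)=\#\{i:\varepsilon_i>y\}.$$

Thus $N(y)$ is the number of principal components needed for mean squared error $y$.

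For $0<y<\varepsilon_1$, define the water level $\theta(y)$ by $\sum_i\min\{\lambda_i,\theta(y)\}=y$. The Gaussian source is the hardest one with a given covariance [3,4], so

$$R_V(D)\le R_G(D)=\frac12\sum_i\log^+\frac{\lambda_i}{\theta(D)}=\int_D^{\varepsilon_1}\frac{dy}{2\theta(y)}.\tag{1}$$

We will use the inequality

$$\theta(y)\le y/N(y).\tag{2}$$

It is equivalent to $\sum_i\min\{\lambda_i,y/N\}\ge y$ for $N=N(y)$. If $\lambda_N\ge y/N$, the first $N$ terms sum to $y$. Otherwise, the terms with $i\ge N$ sum to $\varepsilon_N>y$. Equations (1) and (2) give $R_G(D)\ge\frac12N(2D)\log2$, which is half a bit per component.

Among distributions on $\{0,1,2,\dots\}$ with mean at most $x$, the largest entropy is that of the geometric distribution,

$$g(x)=\log(1+x)+x\log(1+1/x),\qquad g(0)=0.$$

This function is increasing and concave, so $g(cx)\le cg(x)$ for $c\ge1$. It behaves like $x\log(1/x)$ as $x\to0$, and

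$$\log(2x)\le g(x)\le2+\log x\qquad(x\ge1).\tag{3}$$

## 3. Kernel-Based Distortion Measures

### 3.1. Reconstruction in Feature Space

Let $X$ be a source on a measurable space $\mathcal X$. Let $K(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ is a measurable map into a separable Hilbert space $H$, and assume $E[K(X,X)]<\infty$. We write $R_{\rm fea}=R_{\phi(X)}$ and apply the notation of Section 2 to $\phi(X)$.

For an affine subspace $L\subset H$ of dimension $n\ge1$, let $R^{[L]}_{\rm fea}\ge R_{\rm fea}$ be the rate-distortion function with reconstructions restricted to $L$, and put

$$D_{\min}=E[\operatorname{dist}(\phi(X),L)^2].$$

The scheme of [2] is the case where $L$ is spanned by the feature vectors of a fixed sample.

Restricting reconstructions to $\{\phi(y):y\in\mathcal X\}$ gives the input space function $R_{\rm inp}$. Drawing $y$ from the posterior distribution of $X$ at most doubles the distortion, as in [13]. Hence $R_{\rm inp}(2D)\le R_{\rm fea}(D)\le R_{\rm inp}(D)$, and our bounds carry over to $R_{\rm inp}$.

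### 3.2. Nonnegative Kernels and Nonnegative Features

For an independent copy $X'$ of $X$, the mean kernel value is

$$\bar K=E[K(X,X')]=\|E\phi(X)\|^2.$$

Our upper bounds require only a number $\delta>0$ such that

$$K(x,y)\ge\bar K-\delta\qquad\text{for all }x,y.\tag{4}$$

For a nonnegative kernel, any positive $\delta\ge\bar K$ qualifies.

An elementary case indicates what to expect. Suppose that $\phi$ takes values in $[0,\infty)^n$, with coordinate means $\mu_i>0$. Round the $i$th coordinate down to a multiple of $\mu_iD/\bar K$. Its squared error is at most the step size times the coordinate, so the distortion is at most $\sum_i\mu_i^2D/\bar K=D$. Each quantization index has mean at most $\bar K/D$. Therefore

$$R_{\rm fea}(D)\le n\,g(\bar K/D).\tag{5}$$

A nonnegative kernel need not have nonnegative features in any dimension. This is the familiar difference between doubly nonnegative and completely positive matrices [14]. For example, suppose that $\langle x,y\rangle^2=\int f_xf_y$ on the unit circle, with $f_x\ge0$. The kernel values force $f_xf_{x^\perp}=0$ and make $u=f_x+f_{x^\perp}$ independent of $x$. Each $f_x$ is then $u$ times an indicator function, so $\|f_x-f_y\|^2=2\sin^2\angle(x,y)$ obeys the triangle inequality. This fails at the angles $0,\pi/6,\pi/3$.

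## 4. Rate-Distortion Bounds

### 4.1. Upper Bound to $R_{\rm fea}(D)$

Although the rounding argument is unavailable in general, its conclusion holds up to constants for every nonnegative kernel, including kernels of infinite rank.

**Theorem 1.** *Assume Equation (4), and let $L$ be an affine subspace of dimension $n$. For $D>D_{\min}$ and $\kappa=D/(D-D_{\min})$,*

$$R^{[L]}_{\rm fea}(D)\le\frac52\,\kappa n\,g\!\left(\frac{54\kappa^2\delta}{D}\right).\tag{6}$$

*In particular, if also $D\ge2D_{\min}$, then*

$$R_{\rm fea}(D)\le R^{[L]}_{\rm fea}(D)\le1080\,n\,g(\delta/D).\tag{7}$$

Appendix B contains the proof. The test channel adds white Gaussian noise to the feature vector and reconstructs by the posterior mean, projected onto $L$. We compare the posterior means produced by a noise vector and by its negative. Both are averages of feature vectors, so their inner product is at least $\bar K-\delta$. On the other hand, a large estimation error means that the posterior mean responds strongly to the noise, which pushes the two in opposite directions. The next lemma, proved in Appendix A, quantifies this effect.

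We call a function *regular* if it is smooth and bounded, and its derivatives of every order are bounded. We write $Z$ for a standard Gaussian vector in $\mathbb R^d$.

**Lemma 1.** *Let $F:\mathbb R^d\to\mathbb R^d$ be regular, with a symmetric positive semidefinite Jacobian $A(z)$ at every point. Let $P$ be an orthogonal projection of rank $n$, and put*

$$w=E\operatorname{tr}A(Z),\qquad w_P=E\operatorname{tr}PA(Z),\qquad v=E\|F(Z)-EF(Z)\|^2.$$

*If $w_P>0$, then*

$$\|EF(Z)\|^2-E\langle F(Z),F(-Z)\rangle\ \ge\ \frac{w_P^3}{54\,nw\,\log\!\big(1+\frac{3nv}{ww_P}\big)}.\tag{8}$$

The dimension $d$ does not appear in Equation (8). This lets us use nonnegativity in the whole feature space while counting only the dimension of $L$.

### 4.2. Worst Case for a Given Spectrum

Fix a summable sequence $\lambda_1\ge\lambda_2\ge\cdots\ge0$ and a number $\delta>0$. Let $R^*(D)$ be the supremum of $R_{\rm fea}(D)$ over all sources and nonnegative kernels that have this covariance spectrum and satisfy $\bar K\le\delta$. The counterpart of the water-filling formula is

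$$\Psi(D)=\sum_{i=1}^{N(D)}g\!\left(\frac{\min\{\delta,\varepsilon_i\}}{D}\right).\tag{9}$$

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every spectrum and all $\delta,D>0$,*

$$c\,\Psi(64D)\le R^*(D)\le1081\,\Psi(D/2).$$

*The upper bound holds for every source and kernel that have the given spectrum and satisfy Equation (4).*

We prove this in Appendix C. For $D\ge\delta$, Equation (9) reduces to $N(D)g(\delta/D)$. In that range only the number of significant eigenvalues matters, and a very large eigenvalue costs no more than a barely significant one. For $D<\delta$, each component has a logarithmic cost, capped at $g(\delta/D)$.

### 4.3. Normalized Kernels

The sources used for the lower bound in Theorem 2 do not satisfy $K(x,x)=1$. The next theorem, proved in Appendix D, shows that this normalization does not allow Equation (7) to be improved.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Whenever $6/n\le\delta\le1$ and $0<D\le1/20$, there are a source and a nonnegative kernel of rank at most $n$ such that $K(x,x)=1$, $\bar K\le\delta$, and*

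$$R_{\rm fea}(D)\ge c\,n\,g(\delta/D).$$

The range of $\delta$ is essentially complete, since every such kernel has $\bar K\ge E[K(X,X')^2]\ge1/n$.

For normalized kernels, the mean kernel value also gives a lower bound for each individual source.

**Corollary 1.** *If $K\ge0$ and $K(x,x)=1$, then for $0<D<1$,*

$$(1-D)\log\frac1{\bar K}-\log2\ \le\ R_{\rm fea}(D)\ \le\ 1080\,\frac{N(D/2)\bar K}{D}\,\log\frac{2e}{\bar K}.\tag{10}$$

**Proof.** For the upper bound, apply Equation (7) to the principal affine subspace of dimension $N(D/2)$, and use $g(x)\le x+x\log(1+1/x)$. If this dimension is zero, the rate is zero.

For the lower bound, take a reconstruction $\hat V$ with distortion at most $D$, and draw $\tilde X$ from the posterior of $X$ given $\hat V$. Then

$$E[K(X,\tilde X)]=E\|E[\phi(X)\mid\hat V]\|^2\ge1-D.$$

Since $0\le K\le1$, we have $e^{sK}\le1+e^sK$ for $s\ge0$. Data processing and the variational formula for relative entropy give

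$$I(X;\hat V)\ge I(X;\tilde X)\ge s(1-D)-\log(1+e^s\bar K).$$

Take $s=\log(1/\bar K)$. □

At a fixed distortion and small $\bar K$, the two sides of Equation (10) have the same order whenever $N(D/2)\bar K$ is bounded. No geometric information about the input space is needed.

## 5. Examples

### 5.1. Radial and Polynomial Kernels

Let the source have a bounded density and bounded support in $\mathbb R^m$. Let $K(x,y)$ be $e^{-\|x-y\|^2/\sigma^2}$ or $e^{-\|x-y\|/\sigma}$. Fix $D\in(0,1)$ and let $\sigma\to0$.

Both $\bar K$ and $\lambda_1$ are at most $\sup_xE[K(x,X)]=O(\sigma^m)$. A grid with spacing proportional to $\sigma$ shows that $N(D/2)=O(\sigma^{-m})$. Equation (7) and the lower bound in Equation (10) yield

$$R_{\rm fea}(D)=\Theta(\log(1/\sigma)).$$

This order can also be found by quantizing the input. Here it is recovered from the spectrum and the mean kernel value alone. In contrast, Equation (1) gives

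$$R_G(D)\ge\frac{1-\bar K-D}{2\lambda_1}=\Omega(\sigma^{-m}).$$

For the kernel $\langle x,y\rangle^2$ and the uniform source on the unit sphere of $\mathbb R^m$, the rank is $m(m+1)/2$ and $\bar K=1/m$. At a fixed distortion, the Gaussian bound has order $m^2$, and Theorem 1 gives $O(m\log m)$. Covering the sphere gives $O(m)$, so the logarithm required in the worst case need not occur for a particular kernel.

### 5.2. Balanced Spherical Codes

Let $\mathcal C$ be a nonempty finite set of unit vectors in $\mathbb R^n$ with sum zero. Suppose that the inner products of distinct elements lie in $[-\delta,1/2]$. The uniform source on $\mathcal C$ and the linear kernel satisfy Equation (4).

At distortion $1/40$, nearest-point decoding fails with probability at most $1/10$. Fano's inequality then gives a rate of at least $0.4\log|\mathcal C|$. By Theorem 1,

$$\log|\mathcal C|=O(n\,g(\delta)),$$

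which is $O(n\delta\log(1/\delta))$ for $\delta\le1/2$. The condition on the sum is essential, because the nonnegative orthant contains exponentially large codes with inner products in $[0,1/2]$.

## 6. Conclusions

We have determined, up to absolute constants in rate and distortion, the largest rate-distortion function of a nonnegative kernel with a given spectrum and a given bound on its mean value. The rounding bound in Equation (5) gives the right order even for kernels that have no nonnegative features.

Our constants are large, so the improvement over the Gaussian bound is numerically effective only when $\bar K/D$ is very small. We do not know whether Equation (5) holds with constant one for every nonnegative kernel of rank $n$. The worst case within the family of Gaussian kernels in unbounded input dimension also remains to be determined.

## Appendix A. Proof of Lemma 1

Matrix norms are Hilbert–Schmidt norms. For $0\le r\le1$, let

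$$T_rM(z)=E\,M\big(rz+\sqrt{1-r^2}\,Z\big).$$

For positive definite matrices, put $\mathcal D(M\|B)=\operatorname{tr}[M\log M-M\log B-M+B]$. Expanding in eigenbases of $M$ and $B$, the scalar inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ gives

$$\mathcal D(M\|B)\ge\|M^{1/2}-B^{1/2}\|^2.\tag{A1}$$

For a matrix-valued function $M$, define $\operatorname{Ent}(M)=E\,\mathcal D(M(Z)\|EM(Z))$. For every constant positive definite $B$,

$$E\,\mathcal D(M(Z)\|B)=\operatorname{Ent}(M)+\mathcal D(EM(Z)\|B)\ge\operatorname{Ent}(M).\tag{A2}$$

The next lemma is the Gaussian case of [10] (Theorem 1.2). We include its short proof.

**Lemma A1.** *If $M$ is regular and symmetric, and $M\succeq\theta I$ for some $\theta>0$, then $\operatorname{Ent}(T_rM)\le r^2\operatorname{Ent}(M)$.*

**Proof.** By Lieb's theorem [15], the function

$$Q(M,B)=\int_0^\infty\operatorname{tr}\big[B(M+yI)^{-1}B(M+yI)^{-1}\big]\,dy$$

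is jointly convex in positive definite $M$ and symmetric $B$. Put $M_s=T_{e^{-s}}M$, so that $\partial_sM_s=(\Delta-z\cdot\nabla)M_s$. Gaussian integration by parts gives

$$-\frac d{ds}\operatorname{Ent}(M_s)=\sum_jE\operatorname{tr}[\partial_jM_s\,\partial_j\log M_s]=\sum_jE\,Q(M_s,\partial_jM_s)=:J(s).$$

We have $\partial_jM_{s+u}=e^{-u}T_{e^{-u}}\partial_jM_s$, and $Q$ is quadratic in $B$. Jensen's inequality therefore gives $J(s+u)\le e^{-2u}J(s)$. The entropy tends to zero as $s\to\infty$, so

$$\operatorname{Ent}(M_s)=\int_0^\infty J(s+u)\,du\le J(s)/2.$$

Integrating this differential inequality proves the claim. □

**Proof of Lemma 1.** Put

$$\theta=\frac{w_P}{3n},\qquad \ell=\log\Big(1+\frac v{\theta w}\Big),\qquad A_\tau=T_{\sqrt\tau}A.$$

*Step 1: An integral representation.* Let $F=\sum_kF_k$ be the decomposition of $F$ by Hermite degree, and let $a_k=E\|F_k(Z)\|^2$. The component of $A$ of degree $k-1$ is the Jacobian of $F_k$, and its squared $L^2$ norm is $ka_k$. A component of degree $j$ has parity $(-1)^j$ and is multiplied by $r^j$ under $T_r$. Hence

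$$q(\tau):=E\operatorname{tr}[A_\tau(Z)A_\tau(-Z)]=\sum_{k\ge1}ka_k(-\tau)^{k-1},$$

and

$$\|EF(Z)\|^2-E\langle F(Z),F(-Z)\rangle=\sum_{k\ge1}(-1)^{k-1}a_k=\int_0^1q(\tau)\,d\tau.\tag{A3}$$

Since $A_\tau\succeq0$, we have $q\ge0$ on $[0,1]$. The same expansion gives

$$E\|A_{1/2}(Z)\|^2=\sum_{k\ge1}k2^{1-k}a_k\le v,\qquad v\ge a_1=\|EA(Z)\|^2\ge\frac{w_P^2}n.\tag{A4}$$

*Step 2: An entropy bound.* Apply Equation (A2) with $B=\theta I$, and use $\theta\log(1+x/\theta)\le x$. This gives

$$\operatorname{Ent}(A_{1/2}+\theta I)\le E\operatorname{tr}\big[A_{1/2}\log(I+A_{1/2}/\theta)\big]\le w\log\Big(1+\frac{E\|A_{1/2}\|^2}{\theta w}\Big)\le w\ell.$$

The second inequality is Jensen's inequality, with each eigenvalue $x$ of $A_{1/2}(Z)$ weighted by $x/w$. Since $A_\tau=T_{\sqrt{2\tau}}A_{1/2}$ for $\tau\le1/2$, Lemma A1 yields

$$\operatorname{Ent}(A_\tau+\theta I)\le2\tau w\ell\qquad(0\le\tau\le1/2).\tag{A5}$$

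*Step 3: A lower bound on $q$.* Fix $\tau\le1/2$, and let

$$S(z)=(A_\tau(z)+\theta I)^{1/2}-\sqrt\theta\,I\succeq0.$$

Then $A_\tau=S^2+2\sqrt\theta S\succeq2\sqrt\theta S$. Consequently,

$$q(\tau)\ge4\theta\,E\operatorname{tr}[S(Z)S(-Z)]=4\theta\Big(E\|S(Z)\|^2-\frac12E\|S(Z)-S(-Z)\|^2\Big).\tag{A6}$$

The function $\chi(x)=(\sqrt{x+\theta}-\sqrt\theta)^2$ is nonnegative and convex, and $\|S\|^2=\operatorname{tr}\chi(A_\tau)$. Let $u_1,\dots,u_n$ be an orthonormal basis of the range of $P$. Jensen's inequality gives

$$E\|S(Z)\|^2\ge\sum_{i=1}^nE\chi\big(\langle u_i,A_\tau(Z)u_i\rangle\big)\ge n\chi(w_P/n)=n\chi(3\theta)=n\theta.$$

Next, let $S_0=(EA(Z)+\theta I)^{1/2}-\sqrt\theta I$. By Equations (A1) and (A5),

$$E\|S(Z)-S(-Z)\|^2\le4E\|S(Z)-S_0\|^2\le8\tau w\ell.$$

Substituting both estimates into Equation (A6), we obtain

$$q(\tau)\ge4\theta(n\theta-4\tau w\ell)\qquad(0\le\tau\le1/2).\tag{A7}$$

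*Step 4: Integration.* Put $y=w_P/w\in(0,1]$. The right side of Equation (A7) vanishes at $\tau_0=n\theta/(4w\ell)=y/(12\ell)$. Equation (A4) gives $\ell\ge\log(1+3y)\ge y$, so $\tau_0\le1/12$. Since $q\ge0$,

$$\int_0^1q(\tau)\,d\tau\ge2n\theta^2\tau_0=\frac{w_P^3}{54\,nw\ell}.$$

Together with Equation (A3), this proves the lemma. □

## Appendix B. Proof of Theorem 1

**Proof.** *Step 1: Reduction to a finite source.* Given $\eta>0$, choose a finite partition of $\mathcal X$ such that the conditional expectation $V$ of $\phi(X)$ on this partition satisfies $E\|\phi(X)-V\|^2\le\eta$. Then $\|EV\|^2=\bar K$. The inner product of any two values of $V$ is an average of kernel values, so it is at least $\bar K-\delta$. Convexity gives $E[\operatorname{dist}(V,L)^2]\le D_{\min}$.

If $\hat V$ is generated from $V$, then $I(X;\hat V)=I(V;\hat V)$ and

$$E\|\phi(X)-\hat V\|^2=E\|\phi(X)-V\|^2+E\|V-\hat V\|^2.$$

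It therefore suffices to prove Equation (6) for $V$, apply it at $D-\eta$, and let $\eta\to0$. We work in a finite-dimensional subspace, identified with $\mathbb R^d$, that contains $L$ and the values of $V$.

*Step 2: The test channel.* Let $Y_t=\sqrt t\,V+Z$, with $Z$ independent of $V$, and let $\mu_t(y)=E[V\mid Y_t=y]$. Let $P$ be the orthogonal projection onto the linear subspace parallel to $L$. Define

$$\mathcal E(t)=E\|V-\mu_t(Y_t)\|^2,\qquad\mathcal E_P(t)=E\|P(V-\mu_t(Y_t))\|^2.$$

Both functions are continuous. Comparison with the estimator $PY_t/\sqrt t$ of $PV$, and with a constant estimator of $(I-P)V$, gives

$$\mathcal E_P(t)\le n/t,\qquad\mathcal E(t)\le\mathcal E_P(t)+D_{\min}.$$

Projecting $\mu_t(Y_t)$ onto $L$ yields a reconstruction with distortion at most $D_{\min}+\mathcal E_P(t)$.

If $\mathcal E_P(0)\le D-D_{\min}$, the rate is zero. Otherwise, let $t_*$ be the first time at which $\mathcal E_P=D-D_{\min}=D/\kappa$. On $[0,t_*]$ we have $\mathcal E\le\kappa\mathcal E_P$. The identity $\frac d{dt}I(V;Y_t)=\frac12\mathcal E(t)$ of Guo, Shamai and Verdú [16] shows that the rate is at most

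$$I(V;Y_{t_*})\le\frac{\kappa n}2\int_0^{t_*}u(t)\,\frac{dt}t,\qquad u(t):=\frac{t\,\mathcal E_P(t)}n\le1.\tag{A8}$$

*Step 3: Reversing the noise.* Fix $t\in(0,t_*]$, and define

$$F(z)=E\big[\mu_t(\sqrt t\,V+z)\big].$$

Since $V$ has finite support, $\mu_t$ is regular, and its Jacobian is $\sqrt t\operatorname{Cov}(V\mid Y_t=y)$. Thus $F$ satisfies the hypotheses of Lemma 1, with

$$w=\sqrt t\,\mathcal E(t),\qquad w_P=\sqrt t\,\mathcal E_P(t).$$

Moreover, $EF(Z)=EV$ and $F(Z)-EV=E[\mu_t(Y_t)-V\mid Z]$. Hence $v\le\mathcal E(t)$.

Every value of $F$ lies in the convex hull of the values of $V$. It follows that $\langle F(z),F(-z)\rangle\ge\bar K-\delta$, so the left side of Equation (8) is at most $\delta$. Lemma 1 now gives

$$\delta\ge\frac{t\,\mathcal E_P(t)^3}{54\,n\,\mathcal E(t)\log(1+3/u(t))}\ge\frac{n\,u(t)^2}{54\,\kappa t\log(1+3/u(t))}.$$

In terms of the increasing bijection $\Phi(u)=u^2/\log(1+3/u)$ of $(0,\infty)$, this reads

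$$\Phi(u(t))\le x(t):=54\kappa\delta t/n.\tag{A9}$$

*Step 4: Integrating the error.* Put $b=54\kappa^2\delta/D$. Since $t_*=\kappa n\,u(t_*)/D$, we have $x(t_*)=b\,u(t_*)$. By Equation (A9), the integral in Equation (A8) is at most

$$J=\int_0^{b\,u(t_*)}\min\{1,\Phi^{-1}(x)\}\,\frac{dx}x.$$

It remains to show that $J\le5g(b)$. The inequality $\log(1+y)\ge y/(1+y)$ implies $u\Phi'(u)/\Phi(u)\le3$. Therefore

$$\int_0^{\Phi(U)}\Phi^{-1}(x)\,\frac{dx}x\le3U\qquad(U>0).\tag{A10}$$

Suppose first that $b\le1$, and set $U=\Phi^{-1}(b\,u(t_*))$. Equation (A9) gives $u(t_*)\le U$. Thus $\Phi(U)\le bU$, that is, $U\le b\log(1+3/U)$. If $U\ge b$, it follows that $U\le b\log(1+3/b)$. The same bound holds if $U<b$, because $\log4>1$. Using Equation (A10), $3\log3<5\log2$ and $\log(1+b)\ge b\log2$, we obtain

$$J\le3b\log3+3b\log(1+1/b)\le5g(b).$$

If $b>1$, enlarge the upper limit of $J$ to $b$ and split the integral at $\Phi(1)=1/\log4$. Equations (A10) and (3) give

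$$J\le3+\log(b\log4)\le5\log(2b)\le5g(b).$$

This proves Equation (6). For $\kappa\le2$, its right side is at most $5n\,g(216\delta/D)\le1080\,n\,g(\delta/D)$. □

## Appendix C. Proof of Theorem 2

**Proof of the upper bound.** Put $V=\phi(X)$. We first show that, for $y>0$,

$$R_V(2y)\le R_V(4y)+N(y)\log2.\tag{A11}$$

Take a reconstruction $W$ with distortion at most $4y$, and let $U=V-E[V\mid W]$. Then $E\|U\|^2\le4y$ and $\operatorname{Cov}(U)\preceq\operatorname{Cov}(V)$. If $P$ projects onto the first $N(y)$ principal directions of $V$, it follows that $E\|(I-P)U\|^2\le y$.

By the Gaussian bound, $PU$ has a reconstruction $W'$ in the range of $P$, generated from $PU$, with distortion at most $y$ and rate at most $\frac12N(y)\log4$. The vector $E[V\mid W]+W'$ has distortion at most $2y$, and

$$I(V;W,W')\le I(V;W)+I(V,W;W')=I(V;W)+I(PU;W').$$

This proves Equation (A11).

Now put $x=D/2$. If $N(x)=0$, the rate is zero. If $\delta\le x$, apply Equation (7) to the principal affine subspace of dimension $N(x)$ to get

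$$R_V(2x)\le1080\,N(x)g(\delta/x)=1080\,\Psi(x).$$

If $\delta>x$, let $k$ be the least integer with $2^kx\ge\delta$. The preceding case gives

$$R_V(2^{k+1}x)\le R_V(2\delta)\le1080\,N(\delta)g(1)\le1080\,\Psi(x).$$

By Equation (A11), descending to distortion $2x$ costs at most $(\log2)\sum_{j=0}^{k-1}N(2^jx)$ more. An index $i\le N(x)$ is counted in this sum at most $1+\log_2z_i$ times, where $z_i=\min\{\delta,\varepsilon_i\}/x>1$. By Equation (3), the additional cost is at most $\sum_i\log(2z_i)\le\Psi(x)$. □

**Proof of the lower bound.** We use the linear kernel on the nonnegative sequences in $\ell^2$. Suppose that $U$ has independent nonnegative coordinates with

$$\operatorname{Var}(U_i)\le\lambda_i,\qquad\sum_i(EU_i)^2\le\delta/2.\tag{A12}$$

We claim that $R^*(D)\ge R_U(D)$. A nonnegative two-point variable can have any prescribed variance and an arbitrarily small mean. We can therefore add an independent vector $S$ with independent nonnegative coordinates so that $V=U+S$ has coordinate variances $\lambda_i$ and $\|EV\|^2\le\delta$. If $\hat V$ is generated from $V$, then $\hat V-S$ reconstructs $U$ with the same distortion, and

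$$I(U;\hat V-S)\le I(U;\hat V\mid S)\le I(V;\hat V).$$

This proves the claim. Put $x=64D$ and $N=N(x)$. We may assume $N\ge1$.

*Sparse coordinates.* Let $s_i=\min\{\lambda_i,\theta(x)\}$. Then $\sum_is_i=x$, and $s_i\le x/N$ by Equation (2). Put $p=\frac12\min\{1,\delta/x\}$ and $U_i=\sqrt{s_i/p}\,B_i$, where the $B_i$ are independent Bernoulli variables with mean $p$. Equation (A12) holds.

Consider a reconstruction whose coordinate distortions $d_i$ sum to at most $x/64$. The indices with $d_i>s_i/32$ carry at most half of $\sum_is_i$. Hence at least $N/2$ indices satisfy $s_i>0$ and $d_i\le s_i/32$. For each of them, rounding recovers $B_i$ with error probability at most $4pd_i/s_i\le p/8$.

Let $h_{\rm b}$ be the binary entropy function. Independence and Fano's inequality give

$$R^*(D)\ge\frac N2\big[h_{\rm b}(p)-h_{\rm b}(p/8)\big]\ge c_1N\,g(2p).\tag{A13}$$

Here $c_1>0$ is absolute, because the ratio of the bracket to $g(2p)$ is positive and continuous on $(0,1/2]$ and tends to $7/16$ at zero. If $\delta\le x$, the right side of Equation (A13) equals $c_1\Psi(x)$, and we are done.

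*Uniform coordinates.* Suppose that $\delta>x$, and put $z=\min\{\delta,\varepsilon_1\}$. Choose $\theta_0$ so that the numbers $s_i=\min\{\lambda_i,\theta_0\}$ sum to $z$. Let the $U_i$ be independent and uniform on $[0,\sqrt{s_i}]$. Again Equation (A12) holds.

By the Shannon lower bound for each coordinate, the rate is at least

$$\frac12\sum_{i:s_i>0}\log^+\frac{s_i}{2\pi e\,d_i}.$$

Since $\sum_i2\pi e\,d_i\le x$, this is at least the Gaussian rate-distortion function with variances $s_i$ at distortion $x$. At distortions below $z$, the sequences $(s_i)$ and $(\lambda_i)$ have the same water level. Equations (1) and (2) therefore give

$$R^*(D)\ge\int_x^z\frac{N(y)}{2y}\,dy=\frac12\sum_{i=1}^N\log\frac{\min\{\delta,\varepsilon_i\}}x.\tag{A14}$$

Equations (3) and (A14) imply $\Psi(x)\le2N+2R^*(D)$, while Equation (A13) gives $R^*(D)\ge c_1g(1)N$. Combining them completes the proof. □

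## Appendix D. Proof of Theorem 3

**Proof.** Let $r=\lfloor n/2\rfloor$, so that $r\ge n/3\ge2/\delta$. Suppose that $W\in[0,\infty)^r$ satisfies $\|W\|\le1$ and $\|EW\|^2\le\delta/2$. Let $\mathbf e_J$ be an independent, uniformly chosen standard basis vector of $\mathbb R^r$, and put

$$X=\big(\sqrt{1-\|W\|^2}\,\mathbf e_J,\ W\big).$$

The linear kernel on these vectors is nonnegative and normalized, and it has rank at most $n$. Also, $\bar K\le1/r+\delta/2\le\delta$ and $R_{\rm fea}\ge R_W$.

If $\delta/D\ge40$, take $W$ uniform on $[0,\sqrt{\delta/r}]^r$. Then $\|W\|^2\le\delta$ and $\|EW\|^2=\delta/4$. Since $2\pi e<40$, the Shannon lower bound gives

$$R_W(D)\ge\frac r2\log\frac\delta{2\pi eD}\ge c\,n\,g(\delta/D).$$

If $\delta/D<40$, let $M=\lceil40D/\delta\rceil$ and $k=\lfloor r/M\rfloor$. Then $2\le M\le r$ and $k\ge r/(2M)$. Choose $k$ independent uniform standard basis vectors of $\mathbb R^M$, and set

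$$W=\sqrt{20D/k}\,(\mathbf e_{J_1},\dots,\mathbf e_{J_k}),$$

padded with zeros. We have $\|W\|^2=20D\le1$ and $\|EW\|^2=20D/M\le\delta/2$.

An incorrect nearest-point decision in one block requires a squared error of at least $10D/k$. At distortion $D$, the error probability averaged over the blocks is thus at most $1/10$. Independence and Fano's inequality give

$$R_W(D)\ge k\big(0.9\log M-h_{\rm b}(0.1)\big)\ge0.4\,k\log M\ge\frac r5\cdot\frac{\log M}M.$$

Since $\max\{2,40D/\delta\}\le M\le80D/\delta$, the last expression is at least $c\,n\,g(\delta/D)$ for an absolute constant $c>0$. □
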